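# A Short Regret Proof for Accessing Nonstochastic Channels in Cognitive Radio Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short, self-contained proof that the sensing/probing/accessing scheme of Li, Yang, Yan, You, Tang and Huang has regret $O(k\sqrt{nN\ln N})$, *w.h.p.*, for $N$ adversarial channels, $k$ secondary users and $n$ rounds, using $O(Nk)$ time and space per round. Known proofs of such bounds expand the total weight to second order and must then control a random variance term. We show that the exploration probability already in the scheme absorbs this term, channel by channel and round by round. One argument covers all $k$. It gives the published bound $6k\sqrt{nN\ln N}$ for every failure probability $\delta\ge N^{-3}$, and an explicit bound for every $\delta$. Two examples show that the published statements need a correction for very small $\delta$, and a different learning rate for large $k$.

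## I. INTRODUCTION

Secondary users in a cognitive radio network must find good channels while observing only the channels they probe. Li *et al.* [9] proposed a sensing/probing/accessing scheme, $\epsilon$-SPA, for data rates chosen by an adversary. Their main result [9, Theorems 4 and 8, Lemma 7] says that the scheme needs $O(Nk)$ time and space per round, and that its regret is at most $6k\sqrt{nN\ln N}$ with probability $1-\delta$. The proofs are omitted there. The scheme is Exp3.P [3] when $k=1$, and an instance of the algorithm of György *et al.* [8] in general.

The known analyses [5], [6], [8] expand the exponential weights to second order. They bound the resulting variance term by the estimated rate of all channels together, compare that with the estimated rate of the best strategy, and solve the resulting inequality. The simplest alternative we know is Neu's analysis [10] of a different single-user algorithm. It also produces a variance term, which it controls by a second concentration bound.

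We remove this part of the proof. A channel is probed with a probability that exceeds its exploitation probability by a fixed margin. This margin converts the *exponential* growth of its weight directly into a term *linear* in the observed rate; see Eq. (4). What remains is a telescoping sum and one standard use of Markov's inequality. No result from the bandit literature is assumed.

The statements printed in [9] need two corrections, and we prove that both are necessary.

1. The bound cannot be independent of $\delta$. We prove a bound for all $\delta\in(0,1)$ that implies the printed one whenever $\delta\ge N^{-3}$.
2. The learning rate printed for $k$ users is too small by a factor $\sqrt k$. We use the single-user learning rate for all $k$.

For one user, our scheme, parameters and range of $n$ are exactly those of [9].

Section II fixes the model and Section III contains the proof. Section IV gives the two counterexamples, which the proof does not use. Section V compares the proof with earlier ones, and Section VI concludes.

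## II. SYSTEM MODEL AND PROBLEM

### A. Network and System Model

There are $N\ge2$ channels, numbered $1,\dots,N$, and $k\le N$ coordinated secondary users. (For $k>N$, [9] exchanges the roles of users and channels.) A *strategy* $\chi$ is a set of $k$ channels.

In round $t=1,\dots,n$, an adversary fixes scaled data rates $R_{i,t}\in[0,1]$, which may depend on all earlier rounds. The users then draw a strategy $\theta(t)$ and observe $R_{i,t}$ for $i\in\theta(t)$. Let $I_{i,t}$ be the indicator of $i\in\theta(t)$. We write $E_t$ for expectation given the earlier rounds and the rates of round $t$.

### B. Problem Formulation

Define the accumulated rates of a channel, of a strategy, and of the users by

$$\mathbb R_{i,n}=\sum_{t=1}^nR_{i,t},\qquad \mathbb R_{\chi,n}=\sum_{i\in\chi}\mathbb R_{i,n},\qquad \hat{\mathbb R}_n=\sum_{t=1}^n\sum_{i\in\theta(t)}R_{i,t}.$$

The last quantity is denoted $\hat{\mathbb R}_n(1)$ in [9]. We want to bound the *regret*

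$$\rho=\max_\chi\mathbb R_{\chi,n}-\hat{\mathbb R}_n .$$

## III. ANALYSIS OF THE SPA SCHEMES

### A. SPA for Nonstochastic Channels

*1) Protocol Overview:* Fix a *covering set* $\mathbb C$ of $c=\lceil N/k\rceil$ strategies that together contain every channel. Note that $kc\le2N$. Let $u_i\ge1/c$ be the fraction of these strategies that contain channel $i$.

Algorithm 1 states both schemes of [9]. We read the exploration term in [9, Eq. (7)], which is not normalized as printed, as a uniform draw from $\mathbb C$, as in [8].

---

**Algorithm 1** $\epsilon$-SPA scheme for $k$ users

**Parameters:** $\beta,\eta>0$ and $0<\gamma\le1$.

**Initialization:** $w_{i,0}=1$ for all $i$. Throughout, $w_{\chi,t}=\prod_{i\in\chi}w_{i,t}$ and $W_t=\sum_\chi w_{\chi,t}$.

In round $t$:

1. With probability $\gamma$, draw $\theta(t)$ uniformly from $\mathbb C$. Otherwise draw it from the distribution $w_{\chi,t-1}/W_{t-1}$.
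2. Compute the probability $p_{i,t}=E_t[I_{i,t}]$ of each channel:
$$p_{i,t}=(1-\gamma)q_{i,t}+\gamma u_i,\qquad\text{where}\quad q_{i,t}=\sum_{\chi\ni i}\frac{w_{\chi,t-1}}{W_{t-1}}.$$
3. Sense and probe $\theta(t)$. Give every channel the *virtual rate*
$$R'_{i,t}=\frac{I_{i,t}R_{i,t}+\beta}{p_{i,t}}.$$
4. Set $w_{i,t}=w_{i,t-1}e^{\eta R'_{i,t}}$ for all $i$.
5. Transmit on $\theta(t)$ with probability $\epsilon$.

---

Define $\mathbb R'_{i,n}$ and $\mathbb R'_{\chi,n}$ as in Section II, using the virtual rates. The first lemma is the standard fact that virtual rates rarely underestimate true rates by much.

**Lemma 1:** For any $\delta\in(0,1)$, with probability at least $1-\delta$, every channel satisfies $\mathbb R_{i,n}\le\mathbb R'_{i,n}+\frac1{2\beta}\ln\frac N\delta$.

*Proof:* Drop the indices $i,t$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,

$$E_t\,e^{-2\beta IR/p}\le1-2\beta R+2\beta^2/p\le e^{-2\beta R+2\beta^2/p}.$$

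This says that $E_t\,e^{2\beta(R-R')}\le1$. Iterating over the rounds gives $E\,e^{2\beta(\mathbb R_{i,n}-\mathbb R'_{i,n})}\le1$. By Markov's inequality, each channel violates the claim with probability at most $\delta/N$. ■

The second lemma is the new step, and it holds for every outcome of the draws. It uses the inequality

$$(1-y/2)(e^y-1)\le y\qquad(y\ge0),\tag{1}$$

which is a rearrangement of $\tanh(y/2)\le y/2$. We assume that

$$\tfrac12(1+\beta)\,\eta k\le\gamma/c.\tag{2}$$

Since $kc\le 2N$, this holds whenever $\gamma=2\eta N$ and $\beta\le1$.

**Lemma 2:** Under (2), every round satisfies

$$(1-\gamma)\ln\frac{W_t}{W_{t-1}}\le\eta\Big(\sum_{i\in\theta(t)}R_{i,t}+\beta N\Big).$$

*Proof:* Put $y_i=k\eta R'_{i,t}$. The weight of a strategy $\chi$ is multiplied by $\exp(\frac1k\sum_{i\in\chi}y_i)$, which by convexity is at most $1+\frac1k\sum_{i\in\chi}(e^{y_i}-1)$. Averaging with weights $w_{\chi,t-1}/W_{t-1}$ gives

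$$\ln\frac{W_t}{W_{t-1}}\le\frac{W_t}{W_{t-1}}-1\le\frac1k\sum_{i=1}^Nq_{i,t}(e^{y_i}-1).\tag{3}$$

By (2), $p_{i,t}y_i/2\le\frac12(1+\beta)\eta k\le\gamma u_i$. Hence $(1-\gamma)q_{i,t}=p_{i,t}-\gamma u_i\le p_{i,t}(1-y_i/2)$, and (1) gives

$$(1-\gamma)\,q_{i,t}\,(e^{y_i}-1)\le p_{i,t}\,y_i=k\eta\,(I_{i,t}R_{i,t}+\beta).\tag{4}$$

Multiply (3) by $1-\gamma$ and substitute (4). ■

**Theorem 3:** Under (2), for any $\delta\in(0,1)$, with probability at least $1-\delta$,

$$\rho\le\gamma kn+\frac{k\ln N}\eta+\beta Nn+\frac k{2\beta}\ln\frac N\delta.\tag{5}$$

*Proof:* Sum Lemma 2 over $t$. Since $W_0\le N^k$ and $W_n\ge e^{\eta\mathbb R'_{\chi,n}}$, every strategy $\chi$ satisfies

$$(1-\gamma)\Big(\mathbb R'_{\chi,n}-\frac{k\ln N}\eta\Big)\le\hat{\mathbb R}_n+\beta Nn.$$

On the event of Lemma 1, $\mathbb R'_{\chi,n}\ge\mathbb R_{\chi,n}-\frac k{2\beta}\ln\frac N\delta$ for all $\chi$. Substitute this and use $\gamma\,\mathbb R_{\chi,n}\le\gamma kn$. ■

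This completes the regret analysis. It remains to insert the parameters.

*2) Single Secondary User:* The next theorem has exactly the hypotheses of [9, Theorem 4].

**Theorem 4:** Let $k=1$, $\delta\in(0,1)$, $\beta=\sqrt{\frac{\ln(N/\delta)}{Nn}}$, $\eta=\sqrt{\frac{\ln N}{4nN}}$, $\gamma=2\eta N$, and $n\ge\max\{\frac{\ln(N/\delta)}N,\,4N\ln N\}$. With probability at least $1-\delta$,

$$\rho\le3\sqrt{nN\ln N}+\tfrac32\sqrt{nN\ln(N/\delta)}.$$

For $\delta\ge N^{-3}$, the right side is at most $6\sqrt{nN\ln N}$.

*Proof:* The condition on $n$ gives $\beta\le1$ and $\gamma\le1/2$, so Theorem 3 applies. The first two terms of (5) add up to $3\sqrt{nN\ln N}$, and the last two to $\frac32\sqrt{nN\ln(N/\delta)}$. If $\delta\ge N^{-3}$, then $\ln(N/\delta)\le4\ln N$. ■

*3) Multiple Secondary Users:* For completeness, we first verify the complexity bound, using the dynamic program of [8], [9].

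**Lemma 5:** A round of Algorithm 1 can be executed with $O(Nk)$ arithmetic operations and stored numbers.

*Proof:* Write $w_i$ for the current weights. Let $W(a,b,j)$ be the sum of $\prod_{i\in A}w_i$ over the $j$-element subsets $A$ of $\{a,\dots,b\}$. It equals $1$ for $j=0$, and $0$ when there is no such subset. The recurrence

$$W(i,N,j)=w_iW(i+1,N,j-1)+W(i+1,N,j)$$

and its mirror image give all $W(i,N,j)$ and $W(1,i,j)$ with $j\le k$ in $O(Nk)$ steps. Each marginal then takes $O(k)$ steps:

$$q_{i,t}=\frac{w_i}{W(1,N,k)}\sum_{j=0}^{k-1}W(1,i-1,j)\,W(i+1,N,k-1-j).$$

To sample from the weights, scan $i=1,\dots,N$. When $j$ channels remain to be chosen, take or skip channel $i$ with probabilities proportional to the two terms of the recurrence. These probabilities telescope to $\prod_{i\in\chi}w_i/W(1,N,k)$ for each strategy $\chi$. The other steps cost $O(N)$. ■

The next theorem is [9, Theorem 8] with the two corrections from Section I.

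**Theorem 6:** Let $\delta\in(0,1)$, $\beta=\sqrt{\frac{\ln(kN/\delta)}{Nn}}$, $\eta=\sqrt{\frac{\ln N}{4nN}}$, $\gamma=\min\{1,2\eta N\}$, and $n\ge\frac{k\ln(N/\delta)}N$. With probability at least $1-\delta$,

$$\rho\le3k\sqrt{nN\ln N}+\big(1+\tfrac k2\big)\sqrt{nN\ln(kN/\delta)}.$$

For $\delta\ge N^{-3}$, the right side is at most $6k\sqrt{nN\ln N}$.

*Proof:* If $2\eta N>1$, then $n<N\ln N$ and $\rho\le kn\le k\sqrt{nN\ln N}$. Otherwise $\gamma=2\eta N$, and $\beta\le1$ because $kN/\delta\le(N/\delta)^k$. So Theorem 3 applies, and substitution in (5) gives the bound.

The last claim was checked above for $k=1$. For $k\ge2$ it follows from $1+k/2\le k$, $\ln(kN/\delta)\le5\ln N$ and $3+\sqrt5<6$. ■

Each round takes a fixed time for sensing and probing, so a lifetime $T$ contains $n=O(T)$ rounds. Taking $\delta=N^{-3}$ gives the $O(\sqrt{TN\ln N})$ regret per user announced in [9].

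### B. Further Discussions on SPA

*1) Expected regret:* The proof of Lemma 1 and Jensen's inequality give $E\max_i(\mathbb R_{i,n}-\mathbb R'_{i,n})\le\frac{\ln N}{2\beta}$. Hence (5) also bounds $E[\rho]$, with $\ln N$ in place of $\ln(N/\delta)$. The coin in Step 5 is independent of the current draw and rates, so the expected total rate actually transmitted is $\epsilon E[\hat{\mathbb R}_n]$.

*2) Impact of the parameters:* The shorter proof also gives better constants. For $k=1$, take $\beta=\sqrt{\frac{\ln(N/\delta)}{2nN}}$, $\eta=\sqrt{\frac{2\ln N}{(1+\beta)nN}}$ and $\gamma=\frac12(1+\beta)\eta N$. If $\gamma\le1$, then (5) becomes

$$\rho\le\sqrt{2(1+\beta)nN\ln N}+\sqrt{2nN\ln(N/\delta)}.$$

As $n\to\infty$, this is at most $(2\sqrt2+o(1))\sqrt{nN\ln(N/\delta)}$. The comparison in [10, Table 1] lists the constant $5.15$ for Exp3.P and $2\sqrt2$ for Neu's Exp3-IX.

## IV. PERFORMANCE STUDY BY EXAMPLES

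We now show that the two corrections are forced. In both examples, channels $1,\dots,k$ always have rate $1$ and all others have rate $0$. Thus $\rho$ counts the selections of zero-rate channels.

### A. Impact of the Confidence Level

**Theorem 7:** Fix $N\ge2$ and $\delta\le N^{-15}$, and use $k=1$ with the parameters of Theorem 4. Then $\rho\ge\frac1{12}\sqrt{nN\ln(N/\delta)}$ with probability tending to $1$ as $n\to\infty$.

*Proof:* We have $2\eta\le\beta/4$ and $\beta,\gamma\to0$. Channels $2,\dots,N$ always have equal weights. Put $x_t=w_{2,t}/w_{1,t}$.

If $x_{t-1}\le\beta/2$, then $p_{i,t}\le x_{t-1}+2\eta\le3\beta/4$ for $i\ge2$. For large $n$ this gives

$$R'_{2,t}\ge\frac43\ge\frac{1+\beta}{1-N\beta}\ge R'_{1,t},$$

so $x_t\ge x_{t-1}$. In every round, $p_{1,t}\ge2\eta$ gives $\eta R'_{1,t}\le1$, so $x_t\ge x_{t-1}/e$. As $x_0=1$, it follows that $x_t\ge x:=\beta/(2e)$ for all $t$.

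For large $n$, each round therefore selects a zero-rate channel with conditional probability at least

$$(1-\gamma)\frac{(N-1)x}{1+(N-1)x}\ge\frac{N\beta}{11},$$

where we used $4e<11$. So $\rho$ stochastically dominates a binomial variable with mean $\frac1{11}\sqrt{nN\ln(N/\delta)}\to\infty$. Chebyshev's inequality finishes the proof. ■

Thus [9, Theorem 4] fails for sufficiently small $\delta$, whatever constant replaces $6$. The dependence on $\delta$ in our Theorem 4 has the correct order.

### B. Impact of the Learning Rate

**Theorem 8:** Fix $k\ge3$, a sufficiently large multiple $N$ of $k$, and $\delta=1/N$. Use the parameters printed in [9, Theorem 8], namely $\beta=\sqrt{\frac{\ln(kN/\delta)}{Nn}}$, $\eta=\sqrt{\frac{\ln N}{4nkN}}$ and $\gamma=2\eta N$. For all large $n$, with probability at least $1/2$,

$$\rho\ge\tfrac19k^{3/2}\sqrt{nN\ln N}.$$

*Proof:* Here $p_{i,t}\ge2\eta k\ge\beta$, so $E_tR'_{i,t}\le2$. Also $\eta R'_{i,t}\le1$ for large $n$. Let $m=\lfloor\frac{\ln N}{8\eta}\rfloor$, which is at most $n$ for large $n$. Since $e^y\le1+2y$ on $[0,1]$,

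$$E[w_{i,t}]\le(1+4\eta)^t\le\sqrt N\qquad(t\le m).$$

All weights are at least $1$. Adding one channel to a $(k-1)$-set in every possible way therefore gives $kW(1,N,k)\ge(N-k+1)W(1,N,k-1)$. Hence $q_{i,t}\le kw_{i,t-1}/(N-k+1)$. For $N$ and $n$ large, and $t\le m$,

$$E[p_{i,t}]\le\frac{k\sqrt N}{N-k+1}+\gamma\le\frac14.$$

The first $m$ rounds thus collect expected rate at most $km/4$. By Markov's inequality, they collect at most $km/2$ with probability at least $1/2$. On that event,

$$\rho\ge km/2=\big(\tfrac18-o(1)\big)k^{3/2}\sqrt{nN\ln N}.\qquad■$$

This exceeds $6k\sqrt{nN\ln N}$ when $k>54^2$. Theorem 3 does apply to the printed parameters. It gives the first bound of Theorem 6 with $3k$ replaced by $\sqrt k+2k^{3/2}$, so it captures their true order in $k$.

## V. RELATED WORK

Auer *et al.* [3] introduced Exp3.P, with its optimistic estimates and the analysis through the total weight. Cesa-Bianchi and Lugosi [6, Theorem 6.10] and Bubeck and Cesa-Bianchi [5, Theorem 3.2] streamlined the proof. György *et al.* [8, Theorem 1] extended it to paths in a graph using covering sets, and theirs is the closest result to Theorem 3. Their implementation, which follows Takimoto and Warmuth [11], contains the idea of Lemma 5. Our Lemma 1 is the argument of [6, Lemma 6.7] and [8, Lemma 1], shortened and improved by a factor $2$ by not centering the estimate.

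The difference lies in Lemma 2. In our notation, the proof in [8] expands $e^x\le1+x+x^2$ after checking that $x\le1$. It bounds the quadratic part by a multiple of $\sum_iR'_{i,t}$, and then bounds $\sum_i\mathbb R'_{i,n}$ by $c\max_\chi\mathbb R'_{\chi,n}$. Finally it moves this term across the inequality and checks the sign of the resulting coefficient. Along the way it discards the exploration margin $p_{i,t}-(1-\gamma)q_{i,t}$. Keeping that margin gives (4), which replaces all of these steps.

Neu [10] simplified the single-user analysis by changing the algorithm to Exp3-IX. His proof combines the second-order bound for exponential weights, an identity for the bias, a bound on the variance term, and two concentration events: one for the individual arms and one for the sum over all arms. Our proof needs only Lemma 2 and the analogue of the first event. It also applies to the original scheme for every $k$. Inequality (1) is equivalent to $z/(1+z/2)\le\ln(1+z)$, which Neu uses in his concentration lemma, where the factor $2$ also appears. Audibert and Bubeck [1] build uniform exploration into a general potential-based forecaster. We have not seen the cancellation (4) in earlier work.

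Lower bounds that depend on $\delta$ and hold for arbitrary algorithms were proved by Gerchinovitz and Lattimore [7]. Bacchiocchi *et al.* [4] recently showed that, for one user, the order $\sqrt{nN\ln(N/\delta)}$ is unavoidable against adaptive adversaries when $\delta$ is small and $n$ is large. For several users, other algorithms achieve expected regret of order $\sqrt{knN\ln(N/k)}$; see [2] and its references. We do not claim that the dependence on $k$ in Theorem 6 is optimal.

## VI. CONCLUSIONS

The regret guarantee of $\epsilon$-SPA follows from one exponential-moment bound and one deterministic inequality, in which exploration pays for the curvature of the weight update. The argument covers any number of users, adaptive adversaries and every confidence level. It recovers the constant $6$ of [9] for $\delta\ge N^{-3}$, with the corrected learning rate when there are several users. The two examples show that the printed statements cannot hold without correction.

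## REFERENCES

[1] AUDIBERT, J.-Y., AND BUBECK, S. Regret bounds and minimax policies under partial monitoring. *J. Mach. Learn. Res. 11* (2010), 2785–2836.

[2] AUDIBERT, J.-Y., BUBECK, S., AND LUGOSI, G. Minimax policies for combinatorial prediction games. In *COLT* (2011). arXiv:1105.4871.

[3] AUER, P., CESA-BIANCHI, N., FREUND, Y., AND SCHAPIRE, R. E. The nonstochastic multiarmed bandit problem. *SIAM J. Comput. 32*, 1 (2002), 48–77.

[4] BACCHIOCCHI, F., CESARI, T., AND COLOMBONI, R. An efficient minimax-optimal algorithm for adversarial $m$-set bandits. arXiv:2608.12231 (2026).

[5] BUBECK, S., AND CESA-BIANCHI, N. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Found. Trends Mach. Learn. 5*, 1 (2012), 1–122.

[6] CESA-BIANCHI, N., AND LUGOSI, G. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[7] GERCHINOVITZ, S., AND LATTIMORE, T. Refined lower bounds for adversarial bandits. In *NIPS* (2016).

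[8] GYÖRGY, A., LINDER, T., LUGOSI, G., AND OTTUCSÁK, G. The on-line shortest path problem under partial monitoring. *J. Mach. Learn. Res. 8* (2007), 2369–2403. Numbering follows arXiv:0704.1020.

[9] LI, X.-Y., YANG, P., YAN, Y., YOU, L., TANG, S., AND HUANG, Q. Almost optimal accessing of nonstochastic channels in cognitive radio networks. In *IEEE INFOCOM* (2012).

[10] NEU, G. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In *NIPS* (2015), pp. 3168–3176.

[11] TAKIMOTO, E., AND WARMUTH, M. K. Path kernels and multiplicative updates. *J. Mach. Learn. Res. 4* (2003), 773–818.
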